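# Can a Policy Gradient Without Circuitous Paths Beat the Exact One?

Claude

*Autonomous unpublished manuscript*

## Abstract

An Actions World Model shortens gradient paths only if the gradient is also stopped at the input of the policy. The resulting *direct gradient* is biased, and it is usually treated as a convenient approximation. We prove that it can be a far better optimizer than the exact policy gradient. For expressive, time-indexed policies, it reaches the global optimum in a number of iterations linear in the horizon $H$, under conditions on the optimal action-value function and with no regularity of the iterates. For noisy control-affine systems, the guarantee covers nonconvex rewards and any duration, tolerates regression errors, and is independent of the dimension and the time step. With an entropy bonus, global convergence holds in every smooth Lipschitz MDP. The exact gradient, by contrast, can need $2^{\Omega(H)}$ iterations on a linear-quadratic problem under every admissible step-size schedule. Its gradient flow can need a time that is a tower of exponentials of height $H-1$. We also show that the linear dependence on $H$ and the time index are both necessary.

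## 1 Introduction

Backpropagating rewards through a world model is an old way to train a policy, and it is notoriously fragile over long horizons (Parmas et al., 2018; Metz et al., 2021). Ma et al. (2024) attribute this fragility to *circuitous gradient paths*, which pass through many predicted states before reaching an action. Their Actions World Models (AWMs) predict states from the initial state and the actions alone. With attention, the resulting gradient has polynomial norm.

Changing the model removes only some of these paths. A predicted state is also fed to the policy, whose action is fed back to the model. Ma et al. cut this second route with a stop-gradient, following Dreamer (Hafner et al., 2021), and report that doing so leaves performance unchanged. The vector they bound is therefore not the gradient of the return, and a bound on its norm does not say where it leads. We ask: *does a gradient with no circuitous paths find good policies, and can it do better than the exact one?*

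We first show that the exact gradient can fail badly with a perfect, memoryless model. The paths through the policy let an error at a late step sharpen the policy at the step before it. This sharpening compounds along the horizon (Theorem 1).

We then show that the direct gradient is best understood as a perturbation of the gradient of the *optimal* action-value function. The perturbation depends on the values of later actions and never on their derivatives. This yields global convergence from arbitrary, even discontinuous, policies (Theorems 2 and 3). The closest earlier guarantee gives a stationary point under a smallness condition, such as a short duration or a large discount (Reisinger et al., 2023). For nondegenerate additive noise, Corollary 1 needs no such condition and gives the global optimum.

Finally, one three-dimensional example marks the limits of the method (Proposition 1). All proofs are in Appendix A.

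## 2 Background

**Problem definition.** States lie in $\mathbb R^n$ and actions in a closed convex set $\mathcal A\subseteq\mathbb R^m$. For $t=1,\dots,H$, the agent receives $r_t(s_t,a_t)$ and moves to $s_{t+1}=f_t(s_t,a_t,w_t)$. The noises $w_t$ are independent, and are absent in a deterministic MDP. The terminal reward $r_{H+1}(s_{H+1})$ is zero unless mentioned. Rewards and dynamics are $C^1$ in $(s,a)$, the dynamics are integrable in $w_t$, and
$$\|\partial_sf_t\|\le L_s,\qquad \|\partial_af_t\|\le L_a .$$
A policy is a sequence of measurable maps $\pi_t:\mathbb R^n\to\mathcal A$. We write $V^\pi_t,Q^\pi_t$ for its value functions and $V^*_t,Q^*_t,\pi^*_t$ for the optimal ones. Its *gap* is $V_1^*(s_1)-V_1^\pi(s_1)$.

**Two gradients.** Let $R(a_{1:H},w)$ be the return of an action sequence, as computed by a perfect AWM. Backpropagation with $a_t=\pi_{\theta,t}(\mathrm{sg}[s_t])$ returns $\sum_t(\partial_\theta\pi_t)^\top\partial R/\partial a_t$. By the chain rule and the Markov property, its mean is $\sum_t\mathbb E[(\partial_\theta\pi_t)^\top\Gamma_t^\pi(s_t,a_t)]$, where $p^\pi_{H+1}=\nabla r_{H+1}$ and
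$$
\begin{aligned}
p_t^\pi(s)&=\Big(\nabla_sr_t+\mathbb E\big[(\partial_sf_t)^\top p^\pi_{t+1}(f_t)\big]\Big)\Big|_{a=\pi_t(s)},\\
\Gamma_t^\pi(s,a)&=\nabla_ar_t+\mathbb E\big[(\partial_af_t)^\top p^\pi_{t+1}(f_t)\big].
\end{aligned}\tag{1}
$$
We call $\Gamma^\pi$ the *direct gradient*. The exact policy gradient has $\nabla_aQ_t^\pi$ in its place (Silver et al., 2014). It obeys (1) with the extra term $(\partial_s\pi_t)^\top\nabla_aQ^\pi_t$ in the first line, and this term creates the circuitous paths.

**Policy optimization.** We compare the two gradients on fully expressive policies, updating every time and state at once:
$$\pi_t(s)\leftarrow\operatorname{Proj}_{\mathcal A}\big(\pi_t(s)+\eta\,\nabla_aQ_t^\pi(s,\pi_t(s))\big),\tag{E}$$
$$\pi_t(s)\leftarrow\operatorname{Proj}_{\mathcal A}\big(\pi_t(s)+\eta\,\Gamma_t^\pi(s,\pi_t(s))\big).\tag{D}$$
Both updates divide out the state visitation weights, so neither suffers from poor exploration. On linear-quadratic problems with linear policies, (E) is the finite-horizon form of the natural policy gradient of Fazel et al. (2018). In practice an update can be carried out by regression onto its right-hand side.

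## 3 Policy Optimization with the Exact Gradient

Take the simplest possible dynamics, $s_{t+1}=a_t$, with rewards that are strongly concave quadratics in the action. The environment has no memory, so any difficulty comes from the paths through the policy. Let $\operatorname{tow}(1)=2$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$.

**Theorem 1.** *Let $s_{t+1}=a_t$, with unconstrained actions.*

*(a) Arbitrary schedules. Let $H\ge10$, $n=1$ and $r_t=-\frac12m_ta^2$, where $m_1=\frac12$, $m_H=\frac1H$ and $m_t=1$ otherwise. There is a smooth initial policy, with values and derivatives of each order $O(\sqrt H)$, that has the following property. For every sequence of step sizes $\eta_k\in(0,1]$, there is an initial state at which the $k$-th iterate of (E) has gap at least $1$ for all*
$$k\le2^{\lfloor H/2\rfloor-2}.$$

*(b) Infinitesimal steps. Let $H\ge5$, $n=2$, $r_1=-\frac12\|a-(0,2)\|^2$ and $r_t=-\frac12\|a\|^2$ for $2\le t\le H$. There is a smooth initial policy, with values and derivatives of each order bounded independently of $H$, that has the following property. The flow $\partial_\tau\pi_t(s)=\nabla_aQ^\pi_t(s,\pi_t(s))$ has gap at least $\frac12$ at every initial state for all*
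$$\tau\le\operatorname{tow}(H-1).$$

*(c) Random linear policies. In the MDP of (b), let $H\ge100$, $s_1=(1,0)$ and $\pi_t(x,y)=(z_tx,0)$, with the $z_t$ independent and uniform on $[4,8]$. Fix any $\eta\in(0,\frac12]$. With probability at least $1-4H2^{-H}$, the $k$-th iterate of (E) has gap at least $\frac12$ for all $k\le2^{H-1}$.*

In these MDPs $p^\pi=0$, so the direct update simply multiplies $\pi_t-\pi_t^*$ by $1-\eta m_t$, with $m_t=1$ in (b) and (c). From the same initial policies, the costs of reaching a gap $\epsilon<\frac12$ compare as follows.

| Setting | Exact gradient | Direct gradient |
|---|---|---|
| (a), iterations | $2^{\Omega(H)}$ | $O(H\log(H/\epsilon))$ with $\eta=1$ |
| (b), flow time | at least $\operatorname{tow}(H-1)$ | $O(\log(H/\epsilon))$ |
| (c), iterations | $2^{\Omega(H)}$ | $O(\log(1/\epsilon))$ with $\eta=\frac12$ |

The tower in (b) arises as follows. An imperfect last action puts a ridge in the cost-to-go. The preceding policy learns to steer away from the ridge, which makes that policy steep and the next ridge sharper. A slope $K$ at one step produces a slope of about $e^{K^2/2}$ at the step before it. The resulting obstacle then fades at only a constant exponential rate.

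## 4 Policy Optimization with the Direct Gradient

### 4.1 Global Convergence for Deterministic Policies

We measure functions of the state at time $t$ in either of two norms $\|\cdot\|_t$, each with a constant $\kappa$.

- The supremum norm, with $\kappa=1$. This needs no noise.
- The norm of $L^2(\nu_t)$, where $\nu_t$ is the law of $s_t$ under any fixed reference policy. Here $\kappa^2$ is a finite bound on $1+\chi^2(\mathcal P_t(\cdot|s,a)\,\|\,\mathcal P_t(\cdot|s,a'))$ over all $t,s,a,a'$, and $\mathcal P_t$ is the transition kernel.

The second norm is the one that least-squares regression controls. Call a run of (D) *$\varepsilon$-accurate* if each new $\pi_t$ is within $\varepsilon$ of the right-hand side in $\|\cdot\|_t$. This accounts for errors of the world model, of sampling and of the policy fit. We assume that each $\pi_t-\pi_t^*$ is a bounded function, which is automatic when $\mathcal A$ is bounded.

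**Theorem 2.** *Suppose that $V^*_t$ and $Q^*_t$ are differentiable and that the Bellman equation can be differentiated under the expectation. Suppose also that $Q_t^*(s,\cdot)$ is $C^2$ and that, for some $\mu>0$ and all $t$, $s$ and $a,a'\in\mathcal A$,*
$$\mu I\preceq-\nabla_a^2Q_t^*(s,a)\preceq\beta I,\qquad\|\nabla_sQ_t^*(s,a)-\nabla_sQ_t^*(s,a')\|\le M\|a-a'\|.$$
*Let $\Lambda=\max\{1,\ \kappa(L_s+2ML_a/\mu)\}$ and $0<\eta\le1/\beta$. Every $\varepsilon$-accurate run of (D) satisfies*
$$\|\pi_t^k-\pi_t^*\|_t\le\Lambda^{H-t}\Big[\big(1-\tfrac{\eta\mu}2\big)^k\max_u\|\pi_u^0-\pi_u^*\|_u+\frac{2\varepsilon}{\eta\mu}\Big].$$

With exact updates and $\eta=1/\beta$, an initial error $e_0$ falls to $\epsilon$ within
$$\Big\lceil\frac{2\beta}{\mu}\Big(H\log\Lambda+\log\frac{e_0}\epsilon\Big)\Big\rceil$$
iterations. Nothing is assumed about $Q^\pi$ along the way. The intermediate policies may be discontinuous or may make the closed loop chaotic.

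The MDPs of Theorem 1 satisfy these hypotheses with $\beta=\Lambda=1$. Part (a) therefore rules out any such theorem for the exact gradient, in the same norm and over the same range of step sizes.

Concavity of $Q^*$ in one action is much weaker than concavity of the problem. The next result verifies it for a large nonconvex class. As in the Myriad experiments of Ma et al., the horizon grows by refining the time step of a task of fixed duration.

**Corollary 1.** *Fix $T,\sigma,L>0$, let $\Delta=T/H$, and consider*
$$s_{t+1}=s_t+\Delta\big(b(s_t)+Ba_t\big)+\sigma\sqrt\Delta\,w_t,\qquad r_t=\Delta\big(\rho(s_t)-\tfrac12\|a_t\|^2\big),$$
*with $w_t\sim\mathcal N(0,I)$ and a $C^2$ terminal reward. Suppose that $b$, $\nabla b$, $B$, $\nabla\rho$, $\nabla r_{H+1}$, $\nabla^2r_{H+1}$ and the elements of $\mathcal A$ have norm at most $L$. There are constants $H_0$ and $C$, depending only on $(T,\sigma,L)$, such that for $H\ge H_0$ every $\varepsilon$-accurate run of (D) with $\eta=2/(3\Delta)$ satisfies, in either norm,*
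$$\max_t\|\pi_t^k-\pi_t^*\|_t\le C\big((5/6)^k+\varepsilon\big).$$

Neither $H$ nor the dimensions appear in this bound, and $T$ may be arbitrarily large.

### 4.2 Global Convergence with an Entropy Bonus

Ma et al. train stochastic policies with an entropy bonus. In this setting we need no concavity at all.

Let $\mathcal A=[-1,1]^m$ and let $\alpha>0$ be the entropy weight. In this subsection stars denote the regularized optimum:
$$Q_t^*=r_t+\mathbb E\,V^*_{t+1}(f_t),\qquad V_t^*(s)=\alpha\log\int_{\mathcal A}e^{Q_t^*(s,a)/\alpha}da,\qquad\pi_t^*(\cdot|s)\propto e^{Q_t^*(s,\cdot)/\alpha}.$$
The first line of (1) is now averaged over $a\sim\pi_t(\cdot|s)$. An expressive reparameterized policy moves each sampled action along $\Gamma_t^\pi-\alpha\nabla_a\log\pi_t$. We define this flow by its usual diffusion form: $\pi_t^\tau(\cdot|s)$ is the law at time $\tau$ of
$$dA=\Gamma_t^{\pi^\tau}(s,A)\,d\tau+\sqrt{2\alpha}\,dW,\tag{2}$$
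reflected at the boundary of $\mathcal A$.

Consider also the same diffusion with drift $\nabla_aQ^*_t(s,\cdot)$. Let $\tau_{\rm mix}$ be a time in which it halves all total variation distances, for every $t$ and $s$. This measures the difficulty of sampling *one* optimal action when $Q^*$ is known.

**Theorem 3.** *Suppose that $\|\nabla r_t\|\le L_r$ for all $t$. Then a finite $\tau_{\rm mix}$ exists. From every initial policy, the flow (2) satisfies*
$$\sup_{t,s}\operatorname{TV}\big(\pi_t^\tau(\cdot|s),\pi_t^*(\cdot|s)\big)\le\Lambda^H(3/4)^{\lfloor\tau/\tau_{\rm mix}\rfloor},$$
*where $\Lambda=\max\{1,\ L_s+GL_a\sqrt{8\tau_{\rm mix}/\alpha}\}$ and $G=L_r\sum_{j=0}^HL_s^j$.*

For fixed $L_r,L_s,L_a,\alpha$, the whole control problem is thus solved to accuracy $\epsilon$ in $O(H^2+H\log(2+\tau_{\rm mix})+\log(1/\epsilon))$ mixing times. The dynamics may be deterministic and chaotic.

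### 4.3 Limits of the Direct Gradient

**Proposition 1.** *There is a deterministic linear-quadratic MDP with $n=3$ and $m=1$, satisfying the hypotheses of Theorem 2 with constants independent of $H$, with the following properties.*

*(i) For every $e_0>0$, some initial policy at supremum distance $e_0$ from $\pi^*$ is, after $k\le(H-2)/3$ steps of (D) with any positive step sizes, at distance at least $2^{-1/2}e_0\prod_{j<k}(1+\eta_j)$.*

*(ii) Over an infinite horizon with stationary linear policies, $\pi^*$ is an unstable fixed point of (D) for every $\eta>0$. It is a stable fixed point of (E) for $0<\eta<2$.*

By (i), both the $\Theta(H)$ iterations and the exponential amplification of errors in Theorem 2 can occur. By (ii), the stop-gradient is not always harmless: the guarantee depends on letting the policy vary with time.

## 5 Related Work

**Backpropagation through world models.** Ma et al. (2024) bound the norm of the direct gradient for several architectures. Feng et al. (2026) also remove the feedback of predicted states. S. Zhang et al. (2023) bound convergence to stationary points for reparameterized policy gradients, with bias and variance bounds that are exponential in the unroll length for expansive models. You et al. (2025) detach the policy input and interpret the update as trajectory optimization followed by imitation.

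**Open-loop adjoints.** Recursion (1) is the adjoint equation of the maximum principle. Methods that use it to update open-loop controls are analyzed by Kerimkulov et al. (2021) and Eberhard et al. (2024). It is also the "lean adjoint" of Adjoint Matching, whose critical point Domingo-Enrich et al. (2025) identify with the optimal control. Corollary 1 gives a global rate for a damped, discrete-time iteration of that kind.

The closest work is Reisinger et al. (2023), who study the continuous-time counterpart of (D). They allow degenerate noise and nonsmooth action costs. They prove linear convergence to a stationary point under conditions that keep the iterates uniformly Lipschitz, such as short duration, large discount or weak coupling. Bender and Zhang (2008) analyze a related iteration under weak coupling or monotonicity. We avoid such conditions by comparing each iterate only with the optimum. Working with the gradient of the optimal value is in the spirit of J. Ma, Protter and Yong (1994), and the time-weighted norm is Bielecki's classical device.

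**Convergence of policy gradients.** Global guarantees for exact gradients include Fazel et al. (2018), Agarwal et al. (2021) and Bhandari and Russo (2024). R. Zhang et al. (2018) view policy optimization as a Wasserstein flow, as we do in Section 4.2. Li et al. (2023) show that softmax policy gradient can take time doubly exponential in the effective horizon, in a tabular setting where the natural gradient is fast. Theorem 1 concerns the natural gradient itself, on problems that require no exploration.

## 6 Conclusions and Limitations

For expressive, time-indexed policies, the gradient of Ma et al. converges to the global optimum under broad conditions. It can do so quickly on problems where the exact gradient takes exponential or even non-elementary time.

Our results concern updates in function space and their inexact versions. We do not analyze how a transformer or a policy network attains the required accuracy, which must be exponentially small in $H$ in the worst case. The constant in Corollary 1 grows rapidly with $T$ and $1/\sigma$, and $\tau_{\rm mix}$ can be large when $Q^*$ is multimodal. The lower bounds use deterministic dynamics, and parts (a) and (b) use constructed initial policies. They do not cover gradient clipping, state-dependent step sizes or steps above the stated ranges.

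## Appendix A: Proofs

### A.1 Proof of Theorem 1

Write $C_t=-V_t^\pi$ for the cost-to-go. Since $V^*=0$, the gap is $C_1(s_1)$. Fix a smooth function $\psi$ with $\psi(y)=y$ on $[-1,1]$, $\psi=0$ outside $[-2,2]$, and $|\psi|\le\frac32$.

In these MDPs, both the update of $\pi_t(s)$ and the value of $C_t(s)$ depend on $s$ only through $\pi_t(s)$. This has a consequence that we use repeatedly.

$(\star)$ States that receive the same action from the initial $\pi_t$ have the same action and the same $C_t$ throughout training.

**Part (a).** Start from $\pi_t=2\psi$ for $t<H$ and $\pi_H=\sqrt{200H(4-\psi^2)}$. All iterates are smooth.

Split the steps greedily into blocks whose step sizes sum to a number in $[1,2)$. If the step sizes are summable, the last block is never completed. Put $h=\lfloor H/2\rfloor-1$. Call an iterate *early* if all preceding steps lie in the first $h+1$ blocks.

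At an early iterate, $\sum_{j<k}\eta_j\le H$. Hence
$$C_H=\tfrac12P_H(4-\psi^2),\qquad P_H:=200\prod_{j<k}(1-\eta_j/H)^2\ge200e^{-4}>2 .$$
So every early iterate has gap greater than $1$ at every initial state.

*The linear region.* For $t<H$, define slopes $K_t$, initially $2$, and curvatures $P_t$ by
$$P_t=K_t^2(P_{t+1}-m_t),\qquad K_t\leftarrow\big(1+\eta_k(P_{t+1}-m_t)\big)K_t .$$
Along early iterates, $P_t\ge2$ and the $K_t$ increase. Let $\omega_t=1/(K_t\cdots K_{H-1})$ and $\omega_H=1$. We claim that at early iterates, for $t<H$,
$$\pi_t(y)=K_ty,\qquad C_t(y)=C_t(0)-\tfrac12P_ty^2\qquad(|y|\le\omega_t).\tag{3}$$
The first identity holds initially. It implies that $\pi_t$ maps $[-\omega_t,\omega_t]$ onto $[-\omega_{t+1},\omega_{t+1}]$, so the second follows by backward induction on $t$. The second shows that the next iterate of $\pi_t$ is linear on $[-\omega_t,\omega_t]$, with the updated slope. The intervals shrink from one iterate to the next, so (3) persists.

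*Growth.* For $t\le H-2$ we have $P_{t+1}-m_t\ge K_{t+1}^2-1$. A completed block therefore multiplies $K_t$ by at least the value of $K_{t+1}^2$ at the start of that block. After $i\le h$ blocks, $K_t\ge2^{2^i}$ for all $t\le H-1-i$. In particular $K_2\ge2^{2^h}$ throughout block $h+1$. Also
$$P_t\omega_t\ge\tfrac12K_t\,P_{t+1}\omega_{t+1},\qquad K_t\ge2,\qquad P_H\omega_H\ge2,$$
so $P_2\omega_2\ge K_2$.

*Conclusion.* If all iterates $k\le2^h$ are early, we are done. Otherwise block $h+1$ is completed in at most $2^h$ steps, and one of them has size $\eta_j\ge2^{-h}$. Take as $s_1$ the value of $\omega_1$ just before that step. By (3), the step sends $\pi_1(s_1)$ to
$$\big(1+\eta_j(P_2-\tfrac12)\big)\omega_2\ \ge\ \tfrac12\eta_jK_2\ \ge\ 2^{2^h-h-1}.$$
By $(\star)$, $C_2$ is constant on $[2,\infty)$. While the action stays there, each step multiplies it by $1-\eta_k/2\ge\frac12$. It thus remains at least $2$, and costs at least $1$, for another $2^h-h-2\ge2^{h-1}$ steps. All iterates up to $j$ are early, so the claim follows. ∎

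**Part (b).** Write $s=(x,y)$. Fix a smooth function $\phi$ with $\phi=0$ on $(-\infty,2]$, $\phi=1$ on $[3,\infty)$ and $0\le\phi'\le2$. Start from
$$\pi_1=(0,-30),\qquad\pi_2=(9,2\psi(y)),\qquad\pi_3=(0,2\phi(x)\psi(y)),$$
$$\pi_t=(0,2\psi(y))\quad(4\le t<H),\qquad\pi_H=\big(0,\sqrt{200(4-\psi(y)^2)}\big).$$
For $t\ge2$, each action solves $\dot a=-a-\nabla C_{t+1}(a,\tau)$. By backward induction, $C_t$ is a smooth function of $\tau$ and of the initial action, which ranges over a bounded set. So $\nabla C_t$ is bounded on bounded time intervals, and the flow is global, smooth and unique.

*Step 1: the slopes form a tower.* Let $P_H=200e^{-2\tau}$. For $2\le t<H$ define
$$\dot K_t=(P_{t+1}-1)K_t,\qquad K_t(0)=2,\qquad P_t=K_t^2(P_{t+1}-1)=K_t\dot K_t .$$
On $[0,2]$, all $P_t\ge2$ and all $K_t$ increase. Integration gives
$$K_{H-1}=2e^{100(1-e^{-2\tau})-\tau},\qquad K_t=2\exp\big(\tfrac12K_{t+1}^2-2-\tau\big)\quad(t\le H-2).$$
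Put $u_t=K_t(1)$, $v_t=K_t(2)$ and $Z=v_3\cdots v_{H-1}$. Then $e^{85}\le u_{H-1}\le v_{H-1}\le e^{100}$. Also $v_t\ge\max\{2^{v_{t+1}},v_{t+1}^2\}$. Since $e^{85}\ge\operatorname{tow}(4)$, we obtain
$$v_4\ge\operatorname{tow}(H-1),\qquad Z\le v_3^2 .$$
We also have $u_t\ge v_{t+1}^4$ for $2\le t\le H-2$. For $t=H-2$ this follows from the numerical bounds above. The inductive step is
$$u_{t-1}\ge\exp(\tfrac12v_{t+1}^8-3)\ge\exp(2v_{t+1}^2)\ge v_t^4 .$$

For $\tau\le2$ and $4\le t<H$, the action $(0,K_t(\tau)y)$ solves the flow whenever $|y|\le1/(v_t\cdots v_{H-1})$. This follows by backward induction as in (3), because that action stays in the region where $C_{t+1}$ is quadratic. The same holds for $t=3$ with action $(0,K_3(\tau)\phi(x)y)$. Consequently
$$C_3(x,y,\tau)=\text{const}(\tau)-\tfrac12P_3\,\phi(x)^2y^2\qquad(\tau\le2,\ |y|\le1/Z),$$
and $P_3\le200Z^2$ on $[0,2]$.

*Step 2: the second action records the steep slope.* Let $(X_\zeta,Y_\zeta)(\tau)$ be the action of $\pi_2$ at a state with $y=\zeta\in[0,1]$. Put
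$$\gamma=\frac1{30Z},\qquad N(\zeta)=\max_{\tau\le2}e^\tau|Y_\zeta(\tau)| .$$
If $N(\zeta)\le\gamma$, then on $[0,2]$
$$\dot X=-X+P_3\phi(X)\phi'(X)Y^2,\qquad\dot Y=-Y+P_3\phi(X)^2Y .$$
The forcing term in the first equation lies in $[0,\frac12]$, so $9e^{-\tau}\le X\le9e^{-\tau}+\frac12$. Hence $\phi(X)=1$ on $[0,1]$ and $X(2)<2$. Moreover $e^\tau Y$ is nonnegative and nondecreasing, so
$$N(\zeta)=e^2Y_\zeta(2)\ge Y_\zeta(1)=u_2\zeta .$$
The function $N$ is continuous, with $N(0)=0$ and $N(1)\ge2$. Let $\zeta^*$ be the least point with $N(\zeta^*)=\gamma$. Then $\zeta^*\le\gamma/u_2$ and $Y_{\zeta^*}(2)=e^{-2}\gamma$.

By $(\star)$, $C_3(\cdot,\tau)$ is constant on the half-plane $x<2$. So for $\zeta\le\zeta^*$ and $\tau\ge2$, the action decays exactly as $e^{-(\tau-2)}$. Thus
$$C_2(x,\zeta,\tau)=\text{const}(\tau)+e^{-2(\tau-2)}W(\zeta),\qquad W(\zeta)=\tfrac12\big(X_\zeta(2)^2+Y_\zeta(2)^2\big).$$
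Since $X_{\zeta^*}(2)\ge X_0(2)>0$, we have $W(\zeta^*)-W(0)\ge\frac12e^{-4}\gamma^2$. The mean value theorem gives a point $\zeta^\circ\in(0,\zeta^*)$ such that
$$\partial_yC_2(x,\zeta^\circ,\tau)\ge\tfrac12e^{-2\tau}\gamma u_2\qquad\text{for all }\tau\ge2 .$$

*Step 3: the first action is blocked.* By $(\star)$, $C_2$ does not depend on $x$ and is constant for $y\le-2$. The first action is $(0,y(\tau))$, where
$$\dot y=2-y-\partial_yC_2 .$$
Up to time $2$ we have $y=2-32e^{-\tau}<-2$. Afterwards the velocity at $\zeta^\circ$ is negative as long as $e^{2\tau}<\gamma u_2/4$. So $y<\zeta^\circ<1$, and the first action costs at least $\frac12$, until time
$$\tfrac12\log\frac{u_2}{120Z}\ \ge\ \tfrac12\log v_3\ \ge\ \tfrac14v_4^2-2\ >\ v_4\ \ge\ \operatorname{tow}(H-1).\qquad∎$$

**Part (c).** The $y$-component of the first action has error $2(1-\eta)^k$. If $\eta<2^{-H}$, this is at least $1$ for $k\le2^{H-1}$, and we are done. So assume $\eta\ge2^{-H}$.

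The $x$-components remain linear, with slopes $K_t$ that obey
$$K_t\leftarrow(1-\eta-\eta P_{t+1})K_t,\qquad P_t=K_t^2(1+P_{t+1}),\qquad P_{H+1}=0 .$$
Put $\ell_t=\log_2|K_t|$.

*Slopes fall slowly.* At any iteration and for $t<H$, $P_{t+1}$ equals $z_{t+1}^2$ times a function of $z_{t+2},\dots,z_H$. Condition on these later variables. The event $|1-\eta-\eta P_{t+1}|<4^{-H}(1-\eta)$ confines $z_{t+1}$ to an interval whose endpoints have ratio at most $1+2\cdot4^{-H}$. It thus has probability at most $4\cdot4^{-H}$. By a union bound, with probability at least $1-4H2^{-H}$, no $\ell_t$ falls by more than $3H$ in any of the first $2^H$ steps. We work on this event.

*Slopes rise quickly.* If $P_{t+1}\ge2^{H+2}$, then $\ell_t$ rises by at least $\log_2P_{t+1}-H-1$. Also $\log_2P_{t+1}\ge2(\ell_{t+1}+\dots+\ell_u)$ for every $t<u\le H$. Let $h=\lfloor H/4\rfloor$. After one step, $\ell_t\ge H$ for $t\le2h$. After two steps, $\ell_h\ge48H$ and $\ell_t\ge H$ for $t<h$.

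Now suppose that $t\ge2$, that $\ell_t\ge X\ge48H$, and that $\ell_u\ge H$ for all $u<t$. For the next $\lfloor X/(6H)\rfloor\ge X/(12H)$ steps, or until step $2^H$, we have $\ell_t\ge X/2$. During this stage all $\ell_u$ with $u<t$ rise, and $\ell_{t-1}$ gains at least $X/2$ per step. A completed stage therefore ends with $\ell_{t-1}\ge X^2/(24H)$.

Each stage thus squares $X/(24H)$, which starts at $2$. Stage number $\lceil\log_2H\rceil\le h-2$, counted from zero, would alone last more than $2^H$ steps. Hence $|K_1|\ge1$ throughout the first $2^H$ steps, and the gap is at least $\frac12$. ∎

### A.2 Proof of Theorem 2

**Lemma 1.** *Let $\Lambda>L\ge0$ and $\delta_{H+1}=0$. Suppose that $\delta_t\le L\delta_{t+1}+Me_t$ and $e_t\le E\Lambda^{H-t}$ for all $t$. Then $\delta_{t+1}\le ME\Lambda^{H-t}/(\Lambda-L)$.*

*Proof.* Use backward induction and the identity $\frac L{\Lambda-L}+1=\frac\Lambda{\Lambda-L}$. ∎

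The function $V_t^*(\cdot)-Q_t^*(\cdot,\pi_t^*(s))$ is nonnegative and vanishes at $s$. Hence $\nabla V_t^*(s)=\nabla_sQ_t^*(s,\pi_t^*(s))$.

Let $g_t=p_t^\pi-\nabla V_t^*$, so that $g_{H+1}=0$. Subtracting the differentiated Bellman equation from (1) gives
$$g_t(s)=\nabla_sQ_t^*(s,\pi_t(s))-\nabla_sQ_t^*(s,\pi_t^*(s))+\mathbb E\big[(\partial_sf_t)^\top g_{t+1}(f_t)\big]\Big|_{a=\pi_t(s)},\tag{4}$$
$$\Gamma_t^\pi(s,a)-\nabla_aQ_t^*(s,a)=\mathbb E\big[(\partial_af_t)^\top g_{t+1}(f_t)\big].\tag{5}$$
By backward induction each $g_t$ is bounded, so all these expectations exist. No derivative of $\pi$ appears.

For any function $\varphi\ge0$, the function $s\mapsto\mathbb E\,\varphi(f_t(s,\pi_t(s),w))$ has $\|\cdot\|_t$-norm at most $\kappa\|\varphi\|_{t+1}$. This is clear for the supremum norm. For $L^2$, Cauchy–Schwarz gives
$$\big(\mathbb E\,\varphi(f_t(s,a,w))\big)^2\le\kappa^2\,\mathbb E\,\varphi\big(f_t(s,\pi_t^{\rm ref}(s),w)\big)^2,$$
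and we integrate against $\nu_t$.

Put $\delta_t=\|g_t\|_t$ and $e_t=\|\pi_t-\pi_t^*\|_t$. By (4),
$$\delta_t\le\kappa L_s\delta_{t+1}+Me_t .$$
The map $a\mapsto\operatorname{Proj}_{\mathcal A}(a+\eta\nabla_aQ_t^*(s,a))$ fixes $\pi_t^*(s)$ and is $(1-\eta\mu)$-Lipschitz. By (5), the error after one update satisfies
$$e_t^+\le(1-\eta\mu)e_t+\eta\kappa L_a\delta_{t+1}+\varepsilon .$$

Suppose that $e_t\le E\Lambda^{H-t}$ for all $t$. If $ML_a=0$, the middle term vanishes. Otherwise $\Lambda-\kappa L_s\ge2\kappa ML_a/\mu>0$, and Lemma 1 bounds that term by $\frac12\eta\mu E\Lambda^{H-t}$. In both cases, since $\Lambda\ge1$,
$$e_t^+\le\Lambda^{H-t}\big[(1-\tfrac12\eta\mu)E+\varepsilon\big].$$
Start from $E=\max_ue_u$ and iterate. ∎

### A.3 Proof of Corollary 1

Let $\mathcal G$ be convolution with $\mathcal N(0,\sigma^2\Delta I)$. Put $U_t=\mathcal GV_t^*$ and $D_t=\sup\|\nabla^2U_t\|$, so that
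$$Q_t^*(s,a)=r_t(s,a)+U_{t+1}\big(s+\Delta(b(s)+Ba)\big).$$
By backward induction, every $V_t^*$ is Lipschitz with constant $G=e^{LT}L(1+T)$. For a bounded vector field $h$, Gaussian integration by parts gives
$$\|\nabla\mathcal G^jh\|\le\|h\|_\infty/(\sigma\sqrt{j\Delta}).$$

Define
$$\lambda=16(L+L^2)^2/\sigma^2,\qquad\bar D=2L+4\sqrt T\,L(1+G)/\sigma,\qquad D=\bar De^{\lambda T}.$$
Choose $H_0$ so that $\Delta L^2D\le\frac12$ for $H\ge H_0$. We claim that
$$D_t\le\bar De^{\lambda(H+1-t)\Delta}.$$
This holds for $t=H+1$. Suppose that it holds for all indices above $t$. Then for $t\le u\le H$,
$$\tfrac12\Delta I\preceq-\nabla_a^2Q_u^*\preceq\tfrac32\Delta I .$$
The maximizing action is therefore unique. By Danskin's theorem $V_u^*$ is $C^1$, with
$$\nabla V_u^*(s)=\Delta\nabla\rho(s)+(I+\Delta\nabla b(s))^\top\nabla U_{u+1}\big(s+\Delta(b(s)+B\pi_u^*(s))\big).$$
So $\nabla V_u^*=\mathcal G\nabla V_{u+1}^*+\Delta h_u$, where $\|h_u\|_\infty\le L(1+G)+(L+L^2)D_{u+1}$. Unrolling this identity, applying $\mathcal G$ and differentiating gives
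$$D_t\le L+\frac1\sigma\sum_{j=1}^{H+1-t}\sqrt{\Delta/j}\,\Big(L(1+G)+(L+L^2)D_{t+j}\Big).$$
Now $\sum_{j\le H}\sqrt{\Delta/j}\le2\sqrt T$ and $\sum_{j\ge1}\sqrt{\Delta/j}\,e^{-\lambda j\Delta}\le2/\sqrt\lambda$. Hence $D_t\le\frac12\bar D+\frac12\bar De^{\lambda(H+1-t)\Delta}$, which proves the claim.

Theorem 2 therefore applies with
$$\mu=\tfrac12\Delta,\quad\beta=\tfrac32\Delta,\quad L_s=1+L\Delta,\quad L_a=L\Delta,\quad M=(1+L\Delta)DL\Delta .$$
The formula for the $\chi^2$ divergence between Gaussians gives $\kappa^2\le e^{4L^4\Delta/\sigma^2}$. Thus $\Lambda=1+O(\Delta)$, and $\Lambda^H$ is bounded in terms of $(T,\sigma,L)$. Finally $\eta\mu=\frac13$, and the initial error is at most $2L$. ∎

### A.4 Proof of Theorem 3

By backward induction, $V_t^*$ is $C^1$ and $\nabla V_t^*(s)=\int\nabla_sQ_t^*(s,a)\,\pi_t^*(da|s)$. The same induction shows that $\nabla_sQ_t^*$ and $p_t^\pi$ have norm at most $G$, for every $\pi$. All drifts are therefore bounded by $L_r+L_aG$.

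The field $\Gamma_t^\pi$ depends only on $\pi_{t+1},\dots,\pi_H$. So Girsanov's theorem defines (2) uniquely in law, successively for $t=H,\dots,1$. The reference diffusion, with drift $\nabla_aQ_t^*(s,\cdot)$, has invariant law $\pi_t^*(\cdot|s)$.

*A finite mixing time exists.* Take any set of at least half the volume of $\mathcal A$. From any starting point, reflected Brownian motion lies in this set at time $1$ with probability bounded away from zero. By Girsanov's theorem and Cauchy–Schwarz, so does the reference diffusion, with a lower bound $q>0$ that is uniform in $t$ and $s$. Every measurable set or its complement has at least half the volume. The time-one kernel therefore contracts total variation by a factor $1-q$.

*The recursion.* Let $e_t(k)$ be the supremum of $\operatorname{TV}(\pi_t^\tau(\cdot|s),\pi_t^*(\cdot|s))$ over $s$ and $\tau\ge k\tau_{\rm mix}$. Let $\delta_t(k)$ be the corresponding supremum of $\|p_t^{\pi^\tau}-\nabla V_t^*\|$. The averaged form of (4) gives
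$$\delta_t(k)\le L_s\delta_{t+1}(k)+2Ge_t(k).$$
Fix $\tau\ge k\tau_{\rm mix}$. Run (2) and the reference diffusion on $[\tau,\tau+\tau_{\rm mix}]$, both from $\pi_t^\tau(\cdot|s)$. By (5), their drifts differ by at most $L_a\delta_{t+1}(k)$. The Kullback–Leibler divergence between their laws is thus at most $\tau_{\rm mix}L_a^2\delta_{t+1}(k)^2/(4\alpha)$. Pinsker's inequality yields
$$e_t(k+1)\le\tfrac12e_t(k)+c\,\delta_{t+1}(k),\qquad c=L_a\sqrt{\tau_{\rm mix}/(8\alpha)} .$$
Suppose that $e_t(k)\le E\Lambda^{H-t}$ for all $t$. If $Gc=0$, the last term vanishes. Otherwise $\Lambda-L_s\ge8Gc>0$, and Lemma 1 bounds it by $\frac14E\Lambda^{H-t}$. Since $e_t(0)\le1$, we obtain $e_t(k)\le(3/4)^k\Lambda^{H-t}$. ∎

### A.5 Tightness of Theorem 2: Proof of Proposition 1

Let $\xi=0.8+0.4i$ and
$$c(z)=(1-0.9z)(1-\xi z)(1-\bar\xi z)=1-2.5z+2.24z^2-0.72z^3=\sum_{j=0}^3c_jz^j .$$
The state is $s_t=(a_{t-1},a_{t-2},a_{t-3})$ and the reward is $r_t=-\frac12\big(\sum_jc_ja_{t-j}\big)^2$. Then $V^*=0$, $Q^*=r$ and $\pi^*(s)=-(c_1,c_2,c_3)\cdot s$. The hypotheses of Theorem 2 hold with $\mu=\beta=L_s=L_a=1$ and $M=\|(c_1,c_2,c_3)\|$.

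Write $d_t=\pi_t-\pi^*$, with $d_t=0$ for $t>H$. Along a trajectory of $\pi$,
$$\Gamma_t^\pi(s_t,\pi_t(s_t))=-\sum_{j=0}^3c_j\,d_{t+j}(s_{t+j}).$$

*(i)* Start from the constant functions $d_t=e_0\operatorname{Re}(i^t)$. Whenever $t+3k\le H$, the $k$-th iterate is
$$d_t=e_0\operatorname{Re}\Big(i^t\prod_{j<k}\big(1-\eta_jc(i)\big)\Big).$$
Since $c(i)=-1.24-1.78i$, each factor has modulus at least $1+\eta_j$. Up to sign and the factor $e_0$, the values $d_1$ and $d_2$ are the imaginary and real parts of the product. One of them therefore has the claimed size.

*(ii)* Let $d(s)=v^\top s$. The closed loop is $s_{t+1}=F_vs_t$, where $F_v$ is affine in $v$ and $F_0$ has eigenvalues $0.9$, $\xi$ and $\bar\xi$. Update (D) reads
$$v\leftarrow v-\eta\,c(F_v)^\top v .$$
Its Jacobian at $v=0$ has the eigenvalue $1-\eta c(\xi)$, where
$$c(\xi)=0.2\,(0.28-0.36i)(0.52-0.64i)=0.2\,(-0.0848-0.3664i).$$
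The real part is negative, so this eigenvalue has modulus greater than $1$ for every $\eta>0$.

For (E), $F_0$ is stable, so near $v=0$ the function $V^\pi$ is a quadratic form of norm $O(\|v\|^2)$. The exact update is then $v\leftarrow(1-\eta)v+O(\|v\|^2)$, which is stable for $0<\eta<2$. ∎
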